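# Adjusted empirical likelihood based variable selection with o(n) covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variyath, Chen and Abraham (2010) studied an adjusted empirical likelihood BIC for a fixed number $P$ of covariates. We let $P$ grow and minimize the same criterion over all $2^P$ submodels. Our models have a monotone residual function of bounded or linear growth, residual moments of all orders, nondegenerate sub-Gaussian covariates, and boundedly many nonzero coefficients, each bounded away from zero. We prove that some level of adjustment makes the criterion consistent throughout this class if and only if $P=o(n)$. With the conventional level, and among dimensions $P=o(n/\log n)$, it is consistent throughout the class if and only if $P=o(\sqrt{n\log n})$. A sufficiently large adjustment also makes the empirical likelihood AIC consistent when $\log^2n\ll P\ll n$.

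*Keywords:* Adjusted empirical likelihood; Diverging dimension; Variable selection

## 1. Introduction

Many regression models are specified only through estimating functions, so that the likelihood required by AIC and BIC is unavailable. Variyath et al. (2010) replaced it with the adjusted empirical likelihood of Chen et al. (2008), which adds one pseudo-observation whose size is governed by a level $a_n$. Their main result, Theorem 3, states that for fixed $P$ and $a_n=o_p(\sqrt n)$ the resulting EBIC is consistent and EAIC is not. They left the case $P\to\infty$ aside.

Later work has followed three lines. The first develops other information criteria, such as the plug-in criterion of Chen et al. (2022), whose consistency is proved in fixed dimension. The second penalizes the coefficients (Tang and Leng, 2010; Leng and Tang, 2012). In this line, Chang et al. (2018, Proposition 2) obtain a sparse local minimizer with $o(\sqrt n)$ estimating equations. They reach exponentially many equations through a different procedure, which also penalizes the Lagrange multiplier and so discards most of the equations. The third line concerns tests at a given parameter value. Shen and Xu (2026) obtain a normal limit for sub-Gaussian estimating functions when $P^3\log^2n=o(n^2)$, and Chen et al. (2015) and Cui et al. (2020) use pseudo-observations to test a high-dimensional mean.

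We know of no selection consistency result that uses all the equations and goes beyond $P=o(\sqrt n)$. The parametric BIC meets a barrier of about the same order, which led Chen and Chen (2008) to enlarge its penalty.

In this paper, we show that the original EBIC can pass this barrier with its penalty unchanged. When $P>n/a_n$, the pseudo-observation shrinks local likelihood differences by the factor $\{n/(a_nP)\}^2$. For the class of models in Section 3, a suitable $a_n$ then gives consistency for every $P=o(n)$, and no choice works throughout the class for larger $P$. The minimization is global, with no bound on the coefficients or on the size of the candidate models. Our conditions on the moments and on the form of the estimating function are stronger than those of Variyath et al. (2010).

Section 2 defines the criteria and gives a representation of the adjusted likelihood. Section 3 states the theorems, Section 4 discusses implementation, and Section 5 concludes. Proofs are in the appendix.

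## 2. Empirical likelihood based information criteria

### 2.1. Adjusted empirical likelihood and the criteria

For each $n$, let $(y_i,x_i)$, $i=1,\dots,n$, be independent copies of $(y,x)$, where $x\in\mathbb R^P$ and $P=P_n$. We consider estimating functions
$$g_i(\beta)=x_i\,\psi(y_i,x_i^\tau\beta),\qquad E\{g_i(\beta_0)\}=0 .$$
Let $s_0$ be the support of $\beta_0$ and $k_0=|s_0|$. Let $\beta_{\min}=\min_{j\in s_0}|\beta_{0j}|$, with $\beta_{\min}=\infty$ if $s_0$ is empty.

Take a nonrandom $a_n\in(0,n)$ and put $N=n/a_n$. After the pseudo-observation $-a_nn^{-1}\sum_ig_i(\beta)$ is added, the empirical log-likelihood ratio has the dual form
$$W^*(\beta)=2\max_\lambda\Big\{\sum_{i=1}^n\log(1+z_i)+\log\Big(1-\frac1N\sum_{i=1}^nz_i\Big)\Big\},\qquad z_i=\lambda^\tau g_i(\beta).\tag{1}$$
For $s\subseteq\{1,\dots,P\}$, let $W^*(s)$ be the infimum of $W^*(\beta)$ over all $\beta$ supported in $s$. The criteria are
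$$EAIC(s)=W^*(s)+2|s|,\qquad EBIC(s)=W^*(s)+|s|\log n .$$
A criterion is *consistent* if, with probability tending to one, $s_0$ is its unique minimizer among all subsets.

### 2.2. The effect of the adjustment

Let $\varphi(z)=z-\log(1+z)$, with $\varphi(z)=\infty$ for $z\le-1$. Define
$$F_\rho(\beta)=\sup_\lambda\sum_{i=1}^n\{\rho z_i-\varphi(z_i)\},\qquad \Lambda(\rho)=\varphi\{N(1-\rho)-1\}.$$

**Lemma 1.** *For every $\beta$,*
$$W^*(\beta)=2\min_{0\le\rho<1}\{F_\rho(\beta)+\Lambda(\rho)\}.$$
*The minimum is attained at a point $\rho=\rho(\beta)\in(0,1)$ at which the maximizer in (1) also attains $F_\rho(\beta)$ and satisfies $(1-\rho)(N-\sum_iz_i)=1$. The ratio $F_\rho(\beta)/\rho$ is nondecreasing in $\rho$ and is at most $N$ at $\rho(\beta)$. Moreover,*
$$2\Lambda(0)-2N\rho(\beta)\le W^*(\beta)\le2\Lambda(0).\tag{2}$$

The boundedness of $W^*$ was observed by Emerson and Owen (2009). Informally, $2F_\rho$ is close to $\rho^2$ times a Hotelling statistic, which is about $P$ near $\beta_0$. The minimizing $\rho$ is then close to
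$$\rho_n=\min(1,N/P).$$
This is the source of the shrinkage.

## 3. Asymptotic properties

Write $\varepsilon=\psi(y,x^\tau\beta_0)$ and $U(u)=\varepsilon-\psi(y,x^\tau\beta_0+u)$. The bounds in the following conditions are uniform in $n$.

**(C1)** For some $K$, $E\exp\{(a^\tau x)^2/K^2\}\le2$ for all unit vectors $a$.

**(C2)** $U$ is continuous and nondecreasing. With either $h(u)=u$ or $h(u)=\min(u,1)$, there are functions $b$, $M_0\ge0$ and $M\ge1$ of $(y,x)$ such that, for all $u$,
$$|\varepsilon|\le M,\qquad |U(u)-bu|\le Mu^2,\qquad M_0h(|u|)\le|U(u)|\le Mh(|u|).$$
Each moment of $M$ is bounded.

**(C3)** The eigenvalues of $E(\varepsilon^2xx^\tau)$ and $E(M_0xx^\tau)$ are bounded away from zero.

**(C4)** $k_0$ is bounded.

These conditions permit an intercept, correlated covariates, skewness and heteroscedasticity. Given the moment bounds, (C2) covers linear and logistic regression. It also covers the residual $(y-e^{x^\tau\beta})/(1+\nu e^{x^\tau\beta})$, with fixed $\nu>0$, for over-dispersed counts. It does not cover the Poisson score, which is the case $\nu=0$. Let $\mathcal M$ be the class of model sequences that satisfy (C1)–(C4) and have $\beta_{\min}$ bounded away from zero.

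**Theorem 1.** *Assume (C1)–(C4) and*
$$a_n\big(\log n+\sqrt{P\log n}\big)=o(n),\tag{3}$$
$$\min(P,\;n/a_n)=o\big(\sqrt{n\log n}\big).\tag{4}$$
*If $n\rho_n^2\beta_{\min}^2/\log n\to\infty$, then EBIC is consistent. In particular, (3) and (4) make EBIC consistent throughout $\mathcal M$.*

Condition (3) prevents underfitting and (4) prevents overfitting. When $a_nP\le n$, the requirement on the signal is $\beta_{\min}\gg\sqrt{\log n/n}$, as for the parametric BIC. The next theorem shows that the two conditions are sharp.

**Theorem 2.** *(i) Let $P\log n=o(n)$. Suppose either that $P\to\infty$ and (3) fails, or that $a_nP/n$ is bounded away from $1$ and (4) fails. Then EBIC is inconsistent for some linear model in $\mathcal M$ with bounded errors.*

*(ii) If $\limsup P/n>0$, there is a logistic model in $\mathcal M$ for which both EBIC and EAIC are inconsistent, whatever the choice of $a_n$.*

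**Corollary.** *A level $a_n$ making EBIC consistent throughout $\mathcal M$ exists if and only if $P=o(n)$. One such level is*
$$a_n=(n/\log n)^{1/2}\{\min(n/P,\log n)\}^{1/4}.\tag{5}$$
*With the conventional level $a_n=\max\{1,(\log n)/2\}$ and $P\log n=o(n)$, EBIC is consistent throughout $\mathcal M$ if and only if $P=o(\sqrt{n\log n})$.*

The corollary follows by substitution into (3) and (4). The level (5) is $o(\sqrt n)$, so it lies in the range allowed by Variyath et al. (2010). Beyond that range, their conclusion about EAIC can be reversed.

**Theorem 3.** *Assume (C1)–(C4), $n\rho_n^2\beta_{\min}^2\to\infty$, and*
$$\sqrt P\ll n/a_n\ll\min(\sqrt n,\;P/\log n).$$
*Then EAIC is consistent. Such a level exists whenever $\log^2n\ll P\ll n$, and it makes EAIC consistent throughout $\mathcal M$.*

Some global condition such as (C2) is needed even for fixed $P$. The original argument shows that $W^*(\beta)\to\infty$ at each wrong $\beta$, and this does not control the infimum over an unbounded set. For example, take a standard Gaussian linear model with $\beta_0=(1,1)^\tau$ and $\psi=\chi(y-x^\tau\beta)$, where $\chi\not\equiv0$ is smooth, odd and compactly supported, with $u\chi(u)\ge0$. By Stein's identity, $E g_i(\beta)$ vanishes only at $\beta_0$. Yet every $g_i\{(\beta_1,0)^\tau\}$ is zero for large $\beta_1$. Hence $W^*(\{1\})=0$, and EBIC never selects $s_0$.

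## 4. Numerical consideration

The level (5) depends only on $n$ and $P$, so using it changes one constant in the computation of $W^*$. By (2), $EBIC(\emptyset)\le2N$, and submodels with more than $2N/\log n$ covariates can be discarded exactly. The remaining search is still combinatorial, and the theorems concern its global minimum. Our results are asymptotic, and we report no simulations.

## 5. Conclusions

In growing dimension, the level of adjustment affects the first-order behaviour of the criteria. Within $\mathcal M$, it extends the range of consistency of EBIC from $P=o(\sqrt{n\log n})$ to $P=o(n)$, and no level extends it further. We have not settled the necessity of (3) and (4) when $n/\log n\lesssim P\ll n$, or that of (4) when $a_nP/n\to1$. True models of diverging size also remain open.

## Appendix

**Proof of Lemma 1.** Put $S=\sum_iz_i$. The maximum in (1) is attained, because the feasible vectors $(z_i)$ form a bounded set at whose boundary the objective tends to $-\infty$.

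Apply $\log v\le wv-1-\log w$ with $v=1-S/N$ and $w=N(1-\rho)$. This bounds the objective by $\sum_i\{\rho z_i-\varphi(z_i)\}+\Lambda(\rho)$, with equality when $(1-\rho)(N-S)=1$. Define $\rho(\beta)<1$ by this equation at the maximizer. The two concave functions of $\lambda$ then have the same value and gradient there, so both are maximized there.

If $\rho(\beta)\le0$, then $S\ge N-1>0$ and $\sum_i\{\rho z_i-\varphi(z_i)\}<0$, which is worse than $\lambda=0$. Hence $\rho(\beta)>0$, and $F_\rho\le\rho S\le\rho N$ at this point. Since $F_\rho$ is convex in $\rho$ and $F_0=0$, the ratio $F_\rho/\rho$ is nondecreasing. Finally, (2) follows from $F_0=0$, $F_\rho\ge0$ and $\Lambda'\ge-N$. □

### A.1. Notation and uniform bounds

In A.1–A.3, $P=o(n)$ and $\kappa=\sqrt{P/n}$. Let
$$A=E(\varepsilon^2xx^\tau),\qquad \xi=A^{-1/2}x,\qquad H=A^{-1/2}E(bxx^\tau).$$
Since $M_0\le b\le M$, the singular values of $A$ and $H$ are bounded away from zero and infinity. Multiplying the estimating function by $A^{-1/2}$ changes neither $W^*$ nor $F_\rho$. We therefore take $g(\beta)=\xi\,\psi(y,x^\tau\beta)$ and write $g=\varepsilon\xi$, so that $Egg^\tau=I$.

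Let $E_n$ denote the sample average, $\|w\|_p=(E_n|w|^p)^{1/p}$, $\bar g=E_ng$ and $Z=\sqrt n\,\bar g$. Let $\Pi_V$ be the projection on a subspace $V$, and $\Pi_t$ the projection on the span of the columns of $H$ indexed by $t$. For $\beta=\beta_0+\Delta$, write
$$r=|\Delta|,\qquad u=x^\tau\Delta,\qquad U=U(u),\qquad\delta=H\Delta .$$
Rescaling the multiplier as $\lambda=\rho\ell$ gives
$$Q_\rho(\beta):=2F_\rho(\beta)/\rho^2=2\sup_\ell\sum_i\{z_i-f(z_i)\},\qquad f(z)=\varphi(\rho z)/\rho^2,$$
where from now on $z_i=\ell^\tau g_i(\beta)$.

The symbols $\lesssim$ and $O(\cdot)$ denote bounds that hold simultaneously over all free indices, on an event whose probability for large $n$ can be made arbitrarily close to one by enlarging the constant. The symbol $\lessapprox$ allows a further factor $n^{o(1)}$. By (C2), there is a sequence $\bar M=n^{o(1)}$ with $\Pr(M>\bar M)\le n^{-10}$. Also $\|M\|_p\lesssim1$ for every finite $p$.

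We use Bernstein's inequality, Gaussian concentration and net arguments as in Vershynin (2018). We also use the fact that the second moment matrix of $n$ iid sub-Gaussian vectors is within $O(\kappa)$ of its mean in operator norm, and that its norm has bounded moments.

For a nonempty set $t$, put $D=|t|\log n$, and call $t$ *small* if $D\le\sqrt n\log^2n$. There are at most $e^D$ sets of size $|t|$.

**Lemma 2.** *The following hold uniformly over small $t$ and $\Delta$ supported in $t$.*

*(a) For each $p\in[2,\infty]$, $\|u\|_p+\|\xi^\tau\delta\|_p\lesssim(1+n^{-1/p}\sqrt D)\,r$. For all vectors $a$ and index sets $\mathcal I$,*
$$\|\xi^\tau a\|_2\lesssim|a|,\qquad\sum_{i\in\mathcal I}(\xi_i^\tau a)^2\lesssim(P+|\mathcal I|\log n)|a|^2 .$$

*(b) For $a=\delta$,*
$$\|\varepsilon\xi^\tau a\|_2^2=\{1+O(n^{-0.1})\}|a|^2,\qquad E_n(bu\,\xi^\tau a)=a^\tau\delta+O(n^{-0.1}r|a|).$$
*If $P\le n^{0.6}$, these hold for all $a$ and all $\Delta$.*

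*(c) $\sum_{j\ne i}g_jg_j^\tau\gtrsim nI$ for all $i$, and $E_n(uU)\gtrsim r\,h(r)$.*

*(d) Fix $\eta>0$. Let $\mathcal I$ be nonrandom, and let $V$ be a subspace of dimension at most $j$ that depends only on the observations in $\mathcal I$. For large $n$ and $1\le\nu\le n^{1/3}$,*
$$\Pr\Big\{\Big|\Pi_Vn^{-1/2}\sum_{i\notin\mathcal I}g_i\Big|>\nu,\ \max_iM_i\le\bar M\Big\}\le C_\eta^j\,e^{-\nu^2/(2+\eta)}.$$
*In particular, $|\Pi_tZ|^2\lesssim D$ and $|E_n\varepsilon u|\lesssim r\sqrt{D/n}$.*

**Proof.** (a) For a fixed unit $\Delta$, $|u_i|$ is stochastically dominated by $C(1+|T_i|)$, with $T_i$ standard normal. The $\ell_p$ norm is monotone and 1-Lipschitz. By Gaussian concentration, the first bound therefore fails with probability at most $e^{-C'D}$, where $C'$ can be made arbitrarily large. A union bound over supports and nets proves it, and $\xi^\tau\delta$ is treated in the same way. The second bound is the covariance bound. The third follows from $E\exp\{c\sum_{i\in\mathcal I}(\xi_i^\tau a)^2\}\le2^{|\mathcal I|}$ for unit $a$, a net of the sphere, and a union bound over $\mathcal I$.

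(b) Truncate at $M\le\bar M$, which changes the expectations by $O(n^{-5})$. The nets have logarithmic size $O(n^{0.6})$, so Bernstein's inequality gives errors $\lessapprox n^{-0.2}$.

(c) Cap $\varepsilon^2$ and $M_0$ at a constant large enough to preserve (C3). The covariance bound, applied to each half of the sample, gives the first claim. It also gives $E_nM_0\bar u^2\gtrsim1$ for the capped $M_0$ and $\bar u=u/r$. Now $\bar u^4=\min(|\bar u|,\bar u^2)\max(|\bar u|^3,\bar u^2)$ and $\|\bar u\|_3\lesssim1$. By Cauchy–Schwarz, $E_nM_0\min(|\bar u|,\bar u^2)\gtrsim1$. Conclude with $h(r|\bar u|)\ge h(r)\min(|\bar u|,1)$.

(d) For unit $a$, the variable $a^\tau g\,1\{M\le\bar M\}$ has mean $O(n^{-5})$, variance at most one, and Bernstein parameter $O(\bar M^3)$. Condition on the observations in $\mathcal I$ and apply Bernstein's inequality on a fine net of the unit sphere of $V$. The last two claims follow by a union bound over $t$. □

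### A.2. The multiplier at the true value

Fix $L\ge8$ and let $R=[\rho_n/L,L\rho_n]\cap(0,1]$. The next lemma uses the leave-one-out method (El Karoui et al., 2013). Shen and Xu (2026) prove related bounds for the unadjusted multiplier. The cancellation at $\rho=1$ in part (d) is of the kind found by Newey and Smith (2004).

**Lemma 3.** *Suppose that $\rho_n\kappa\sqrt{\log n}\max_iM_i\to0$ in probability. With probability tending to one, for all $\rho\in R$ the supremum $Q_\rho(\beta_0)$ is attained at a unique $\ell$. Put*
$$v=\xi^\tau\ell,\qquad z=\varepsilon v,\qquad\omega=1-f'(z),\qquad G=E_n(\omega bvx).$$
*The following hold uniformly in $\rho\in R$.*

*(a) $\|v\|_p\lesssim\kappa$ for finite $p$, $\|v\|_\infty\lesssim\kappa\sqrt{\log n}$, and $|\ell-\bar g|\lesssim\kappa^2$.*

*(b) Both $Q_\rho(\beta_0)$ and $\sum_iz_i$ equal $|Z|^2+O(\kappa P)$, and $|Z|^2=P+O(\sqrt P)$.*

*(c) $G^\tau\Delta=\bar g^\tau\delta+O(\kappa^2r)$ for $\Delta$ with small support, and for all $\Delta$ if $M$ is bounded.*

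*(d) With $\alpha=bx-\varepsilon^2H^\tau\xi$ and $\gamma=\rho\varepsilon^3H^\tau\xi-b\varepsilon x$,*
$$G-H^\tau\bar g=E_n(v\alpha+v^2\gamma)+O(\kappa^3).\tag{6}$$
*If $P\le\sqrt{n\log n}$, every component of $\sqrt nG-H^\tau\{Z-(1-\rho)\mu\}$ is $O(n^{-0.05})$, where $\mu=n^{-1/2}E(\varepsilon^3|\xi|^2\xi)$ satisfies $|\mu|\lesssim P/\sqrt n$.*

**Proof.** (a) Temporarily replace $\varphi$ outside $[-1/2,1/2]$ by its twice continuously differentiable quadratic extension. Then $4/9\le f''\le4$ and $|\partial_\rho f'(z)|\le4|z|/\rho$. Let $\ell_{(i)}$ be the maximizer without observation $i$.

Consider the event
$$\sum_{j\ne i}g_jg_j^\tau\ge cnI,\qquad\Big|\sum_{j\ne i}g_j\Big|\le Cn\kappa .$$
It is independent of observation $i$, and it holds for all $i$ with probability arbitrarily close to one. On this event, the score equation $\sum_{j\ne i}\{1-f'(g_j^\tau\ell_{(i)})\}g_j=0$ gives $|\ell_{(i)}|\lesssim\kappa$ and $\sum_{j\ne i}(g_j^\tau\ell_{(i)})^2\lesssim n\kappa^2$. Differentiate the equation in $\rho$, multiply by $\partial_\rho\ell_{(i)}$, and use Cauchy–Schwarz. This gives $|\partial_\rho\ell_{(i)}|\lesssim\kappa/\rho$. Integrating over $R$ shows that $\sup_\rho|\xi_i^\tau\ell_{(i)}|$ has conditional sub-Gaussian norm $O(\kappa)$.

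Subtracting the score equations with and without observation $i$ yields
$$v_i=\frac{\xi_i^\tau\ell_{(i)}+\varepsilon_iq_i}{1+c_i\varepsilon_i^2q_i},\qquad 0\le q_i\lesssim|\xi_i|^2/n,\qquad \tfrac49\le c_i\le4 .$$
Hence $|v_i|\le|\xi_i^\tau\ell_{(i)}|+\sqrt{q_i}$. Since $|\xi_i|/\sqrt n$ also has sub-Gaussian norm $O(\kappa)$, the bounds on $v$ follow. They imply $\rho\|z\|_\infty\to0$, so $\ell$ also maximizes the unmodified concave objective.

Next, $f'(z)=z+O(z^2)$, and $|E_n(w\xi)|\lesssim\|w\|_2$ for every scalar $w$. With $\hat A=E_ngg^\tau$, it follows that $\hat A(\ell-\bar g)=(I-\hat A)\bar g+O(\kappa^2)$.

Let $Y$ be either of the centred matrices $gg^\tau-I$ and $bx\xi^\tau-H^\tau$. Then
$$|(E_nY)\bar g|\lesssim\kappa^2.\tag{7}$$
Indeed, the off-diagonal part of $n^{-2}\sum_{i,j}Y_ig_j$ has mean square at most $2n^{-2}E\|Y\|_F^2\lesssim\kappa^4$. The diagonal part has mean $O(P/n)$ and variance $O(P^3/n^3)$. Together with Lemma 2(c), this proves $|\ell-\bar g|\lesssim\kappa^2$.

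(b) The score equation gives $E_nzf'(z)=E_nz=\ell^\tau\bar g$, and $zf'(z)-2f(z)=O(|z|^3)$. Now use (a) and $\operatorname{var}|Z|^2\le2P+E|g|^4/n$.

(c) Put $\bar v=\xi^\tau\bar g$. Then
$$G^\tau\Delta=E_n\{(\omega-1)bvu\}+E_n\{b(v-\bar v)u\}+E_n(b\bar vu).$$
The first two terms are $O(\kappa^2r)$, by (a) and $\|Mu\|_2\le\|M\|_6\|u\|_3\lesssim r$. The last is handled by (7). If $M$ is bounded, $\|Mu\|_2\lesssim r$ for all $\Delta$.

(d) The score equation $E_n\omega g=0$ gives
$$G-H^\tau\bar g=E_n\{\omega bvx+(\omega-1)\varepsilon H^\tau\xi\}.$$
Substituting $\omega=1-z+\rho z^2+O(|z|^3)$ proves (6).

For $P\le n^{0.6}$, part (a) and Lemma 2(a) give
$$\|\bar v\|_\infty\le\|v\|_\infty+O(\kappa^2)\max_i|\xi_i|\lessapprox n^{-0.1}.\tag{8}$$
Now let $P\le\sqrt{n\log n}$. Since $E\alpha\xi^\tau=0$, Lemma 2(b) and (8) show that replacing $v$ by $\bar v$ in (6) causes an error $\lessapprox n^{-0.1}\kappa^2$. It remains to study $V_j=E_n(\bar v\alpha_j+\bar v^2\gamma_j)$. This is affine in $\rho$, so it suffices to treat $\rho=0$ and $\rho=1$. Its mean is
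$$n^{-1}E\{|\xi|^2(\varepsilon\alpha_j+\gamma_j)\}+O(\kappa^4)=-n^{-1/2}(1-\rho)(H^\tau\mu)_j+O(\kappa^4).$$

Let $\bar v'=\xi^\tau(\bar g-g_1/n)$. Deleting observation 1 changes $V_j$ by
$$\frac{\bar v_1\alpha_{1j}+\bar v_1^2\gamma_{1j}}n+\frac{g_1^\tau}{n}\cdot\frac1n\sum_{i>1}\xi_i(\alpha_{ij}+2\bar v_i'\gamma_{ij})+\frac1{n^3}\sum_{i>1}(\xi_i^\tau g_1)^2\gamma_{ij}.$$
Each term has $L^4(\Pr)$ norm $O(\kappa/n)$. For the first, all moment norms of $\bar v_1$ are $O(\kappa)$. For the second, the average is independent of $g_1$ and its length has $L^4$ norm $O(\kappa)$. The third is of order $P/n^2$.

The differences of the Doob martingale of $V_j$ obey the same bound. Burkholder's inequality then bounds the $L^4$ norm of $V_j-EV_j$ by $C\kappa/\sqrt n$. Hence $\sqrt n\max_j|V_j-EV_j|\lesssim P^{1/4}\kappa\lessapprox n^{-1/8}$. Finally, $|E(\varepsilon^3|\xi|^2a^\tau\xi)|\lesssim P$ for unit $a$, which bounds $\mu$. □

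### A.3. Proof of Theorems 1 and 3

Let $c_n=\log n$ for Theorem 1 and $c_n=2$ for Theorem 3. In both cases $c_n=o(N\rho_n)$ and $\rho_nP=o(\sqrt{n\log n})$. Passing to subsequences, we may assume one of two cases.

* **Case I.** $\rho_n\to0$, $N^2=o(nc_n)$, $N\log n/c_n=o(P)$ and $\rho_n^2\log n=o(c_n)$.
* **Case II.** $c_n=\log n$, $\rho_n$ is bounded away from zero, and $P=o(\sqrt{n\log n})$.

In Case I, $P\to\infty$ and $P=N^2/(N\rho_n)=o(n)$. Thus $P=o(n)$ in both cases, and $n\rho_n^2/c_n\to\infty$, so the signal conditions hold throughout $\mathcal M$. Lemma 3 applies because $\rho_n\kappa\le\sqrt{\rho_nP/n}\lessapprox n^{-1/4}$.

If some $s\ne s_0$ has a criterion value no larger than that of $s_0$, then some $\beta$ supported in $s$ satisfies
$$W^*(\beta)+c_n|s|\le W^*(\beta_0)+c_nk_0+1.\tag{9}$$
We show that, with probability arbitrarily close to one, no such pair exists. Put $t=s\cup s_0$ and $m=|t|-k_0$.

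**Step 1: the set $t$ is small.** Take $\rho=\sigma\rho_n$, with $\sigma$ a small constant. Lemmas 1 and 3(b) give
$$W^*(\beta_0)\le C\rho^2P+2\Lambda(0)-2\rho(N-2)\le2\Lambda(0)-\sigma N\rho_n,$$
where $C$ does not depend on $\sigma$. By (2) and (9), $\rho(\beta)\ge\sigma\rho_n/4$. Choose $L\ge4/\sigma$, and in Case II take $L$ so large that $L\rho_n\ge1$.

With $\rho=\rho(\beta)$ and $Q=Q_\rho(\beta)$, we claim that
$$Q\lesssim P+\log n,\qquad \rho Q\lesssim\sqrt n\log n,\qquad D\lesssim\rho\sqrt n\log n.\tag{10}$$
In Case I, Lemma 1 gives $\rho Q\le2N$, while (2) and (9) give $c_n|t|\lesssim N\rho$. These prove (10) and also $D=o(P)$. In Case II, the choice $1-1/N$ in Lemma 1 gives $W^*(\beta_0)\lesssim P$. Then (9) gives $\rho^2Q+D\lesssim P+\log n$, which proves (10).

**Step 2: $\beta$ is close to $\beta_0$.** Suppose that $h(r)\ge C\sqrt{D/n}$ for a large constant $C$. With $\bar u=u/r$, choose the multiplier that gives $z=\sigma\bar u(U-\varepsilon)$, where now $\sigma>0$ is free.

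Since $\bar uU\ge0$, we have $\rho z_i\ge-1/2$, and hence $f(z_i)\le2z_i^2$, whenever $\sigma\le c/(\rho\bar M\sqrt D)$. Lemma 2(c) and (d) give $E_nz\gtrsim\sigma h(r)$. From $|U|\le Mh(r)(1+|\bar u|)$ and Lemma 2(a),
$$E_nz^2\lesssim\sigma^2\{1+\Gamma^2h(r)^2\}.$$
Here $\Gamma=1$ if $D\le n^{0.4}$, by the bounds on $\|M\|_{10}$ and $\|\bar u\|_5$, and $\Gamma=\bar M\log^2n$ otherwise. Optimizing over $\sigma$ gives
$$Q\gtrsim n\min\big\{h(r)^2,\ \Gamma^{-2},\ h(r)/(\rho\bar M\sqrt D)\big\}.$$

By (10), $Q=o(n)$ and $DQ\lessapprox n$, so the middle term cannot be the minimum. Whether or not the initial supposition holds, we obtain
$$h(r)\lesssim\sqrt{D/n}+\sqrt{Q/n}+\rho Q\bar M\sqrt D/n.$$
The right side tends to zero, so $h(r)=r$. Using (10) again,
$$r\lesssim\kappa+n^{-0.2},\qquad \sqrt D\,r\lessapprox1.\tag{11}$$

**Step 3: a local bound.** For any $\rho\in R$, put $X_\rho=Q_\rho(\beta_0)-Q_\rho(\beta)$. At $\beta$ we try the multiplier $\ell-\zeta$, where $|\zeta|\le|\delta|$. Write $d=\xi^\tau\zeta$ and $z'=(\varepsilon-U)(v-d)$.

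Both choices of $\zeta$ below satisfy $\rho\|d\|_\infty\lessapprox n^{-0.01}$. Since $|\varepsilon-U|\lessapprox1$ by (11), it follows that $\rho(\|z\|_\infty+\|z'\|_\infty)\lessapprox n^{-0.01}$. Taylor's formula and $E_n\omega\varepsilon d=0$ give
$$X_\rho/n\le2E_n\{\omega U(v-d)\}+\{1+O(n^{-0.009})\}\,\|\varepsilon d+U(v-d)\|_2^2.\tag{12}$$

We have $|\omega-1|\le4M|v|$, $\|u\|_3\lesssim r$ and $\|u\|_8\lesssim\kappa+n^{-0.1}$. Hölder's inequality yields
$$E_n\omega Uv=G^\tau\Delta+O(\kappa r^2),\qquad\|Uv\|_2\lesssim\kappa r,\qquad\|\omega U-bu\|_2\lesssim(\kappa+n^{-0.1})r.$$
For the last bound, use $\|Mu^2\|_2\le\|M\|_{24}\|u\|_3\|u\|_8$. With Lemma 2(b), (12) becomes
$$X_\rho/n\le2G^\tau\Delta-2\zeta^\tau\delta+\{1+O(n^{-0.009})\}\{|\zeta|+\|Ud\|_2+O(\kappa r)\}^2+O\{(\kappa+n^{-0.1})r^2\}.\tag{13}$$

*Type A: $P>n^{0.6}$ or $D\le n^{0.35}$.* Take $\zeta=\delta$. If $P>n^{0.6}$, then $\rho\lessapprox n^{-0.1}$ and $\|d\|_\infty\lessapprox1$. Otherwise $\|d\|_\infty\lesssim n^{-0.025}$. The same Hölder bound gives $\|Ud\|_2\lesssim(\kappa+n^{-0.1})r$. Hence
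$$X_\rho\le2nG^\tau\Delta-(1-\eta_n)n|\delta|^2,\qquad\eta_n=O(\kappa+n^{-0.009}).\tag{14}$$
By Lemmas 3(c) and 2(d),
$$X_\rho\le C(D+P^2/n)-cnr^2.\tag{15}$$

*Type B: $P\le n^{0.6}$ and $D>n^{0.35}$.* Put $\theta=n^{-0.01}$, and let $\zeta$ be the projection of $\delta$ on the polytope
$$\mathcal K=\{a:\max_i|\xi_i^\tau a|\le\theta\}.$$
This projection has the following properties.

1. Since $0\in\mathcal K$, we have $|\zeta|^2\le\zeta^\tau\delta$.
2. By (11), $\sigma\delta\in\mathcal K$ for some $\sigma\in(0,1]$ with $\theta\lessapprox\sigma$. Hence $2\zeta^\tau\delta\ge|\delta|^2-|\delta-\zeta|^2\ge\sigma|\delta|^2$, and $\theta^{3/2}r^2=o(\zeta^\tau\delta)$.
3. By (8), $2\bar g\in\mathcal K$. Hence $2\bar g^\tau(\delta-\zeta)\le\zeta^\tau(\delta-\zeta)$.

Now $\|Ud\|_2\lesssim\theta r$, so the squared term in (13) is at most $\{1+o(1)\}|\zeta|^2+O(\theta^{3/2}r^2)$. Also, Lemma 3(c) gives
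$$G^\tau\Delta=\bar g^\tau\delta+O(\theta^{3/2}r^2+\theta^{-3/2}\kappa^4),\qquad n\theta^{-3/2}\kappa^4=o(D).$$
The three properties turn (13) into
$$X_\rho\le n\big[2\bar g^\tau\zeta-\{1-o(1)\}|\zeta|^2\big]+o(D).$$

Let $\mathcal I$ be the set of constraints active at $\zeta$. Lemma 2(a) gives $|\mathcal I|\theta^2\lesssim(P+|\mathcal I|\log n)r^2$, so $|\mathcal I|\le n^{0.23}$. The vector $\zeta$ lies in the span $V$ of the columns of $H$ in $t$ and the vectors $\xi_i$, $i\in\mathcal I$. Therefore
$$X_\rho\le\{1+o(1)\}|\Pi_VZ|^2+o(D).$$
For given $|t|$, there are at most $\exp[\{0.25+o(1)\}D]$ possible pairs $(t,\mathcal I)$, since $P/|t|\lessapprox n^{0.25}$. Moreover, $|n^{-1/2}\sum_{i\in\mathcal I}g_i|\lessapprox n^{0.03}=o(\sqrt D)$. Lemma 2(d) with $\nu^2=0.55D$ and a union bound give
$$X_\rho\le0.6D.\tag{16}$$

**Step 4: Case I, and Type B in either case.** In Case I, (15) and (16) give $X_{8\rho_n}\le o(P)$, so $Q_{8\rho_n}(\beta)\ge P/2$. Thus $F_\rho(\beta)/\rho\ge2N$ at $\rho=8\rho_n$, and Lemma 1 gives $\rho(\beta)<8\rho_n$.

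Hence $\rho=\rho(\beta)\in R$ in both cases. Lemma 1 gives $W^*(\beta_0)-W^*(\beta)\le\rho^2X_\rho$, and so by (9),
$$c_n(|s|-k_0)-1\le\rho^2X_\rho.\tag{17}$$
The left side is at least $c_n|t|-O(c_n)$. For Type B, this contradicts (16), because $\rho\le1$ for EBIC and $\rho^2\log n=o(1)$ for EAIC.

For Type A in Case I, (15) bounds the right side of (17) by $o(c_n|t|)-cn\rho_n^2r^2$. If $s\supsetneq s_0$, the left side is at least $c_nm/2\gtrsim c_n|t|$, a contradiction. Otherwise $r\ge\beta_{\min}$, and the signal condition gives a contradiction.

**Step 5: Type A in Case II.** Here $D\le n^{0.35}$. Let $w$ range over the $2k_0$ vectors with $H^\tau w=\pm\sqrt{\log n}\,e_j$, $j\in s_0$, where $e_j$ is a coordinate vector. We first show that, uniformly over such $t\supseteq s_0$,
$$|\Pi_tZ|^2\le m(\log n-2)\quad(m\ge1),\qquad|\Pi_t(Z+w)|^2\le m(\log n-2)+O(\log n).\tag{18}$$

For $m\ge n^{0.01}$, there are at most $\exp[\{0.49+o(1)\}m\log n]$ sets $t$. Lemma 2(d) gives $|\Pi_tZ|^2\le0.99\,m\log n$, which implies (18).

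For $m<n^{0.01}$, we use a graph decomposition, an idea from Jin et al. (2014). Put $J=H^\tau H$, and join $j$ and $k$ if $|J_{jk}|>n^{-0.02}$. Since $J$ has bounded norm, all degrees are $O(n^{0.04})$. Deleting the entries between different connected components of $t$ changes the corresponding submatrix of $J$ by $O(n^{-0.01})$ in norm. Hence, for every vector $a$,
$$|\Pi_ta|^2\le\{1+O(n^{-0.01})\}\sum_{t'}|\Pi_{t'}a|^2,$$
where $t'$ runs over these components. Call an index *null* if it is not in $s_0$. For $a=Z$, there are three kinds of component.

* Components contained in $s_0$ contribute $O(1)$ in total.
* Consider a single null index. For standardized iid sums with bounded third moments, the normal approximation at $\nu$ has error $O\{n^{-1/2}(1+|\nu|)^{-3}\}$ (Petrov, 1995, Chapter 5). For any fixed $C_1$, the probability that some single index contributes more than $\log n-C_1$ is therefore $O(P/\sqrt{n\log n})\to0$.
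* Any other component, with $j\ge1$ null indices, can be built by adding neighbours one at a time. We start from its intersection with $s_0$, or from one index if that is empty. Each addition has $O(n^{0.05})$ choices, so there are at most $n^{0.3j}$ such components. By Lemma 2(d), all of them contribute at most $0.7j\log n$.

Taking $C_1$ large proves the first part of (18). Adding $w$ affects only one component, which meets $s_0$. If it has $j\ge0$ null indices, its contribution is then at most $0.8j\log n+O(\log n)$. This proves the second part.

Suppose that $s\supsetneq s_0$. By (14) and Lemma 3(d),
$$\rho^2X_\rho\le(1-\eta_n)^{-1}\big\{\rho|\Pi_tZ|+(1-\rho)|\mu|+O(n^{-0.05}\sqrt{|t|})\big\}^2.$$
Since $|\mu|=o(\sqrt{\log n})$, the first two terms in braces form a convex combination of quantities at most $\sqrt{m(\log n-2)}$. Thus $\rho^2X_\rho\le m\{\log n-2+o(1)\}$, contradicting (17).

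Suppose instead that $j\in s_0\setminus s$. Choose $w$ with $w^\tau\delta=\sqrt{\log n}\,|\beta_{0j}|$, and write $Z=(Z+w)-w$ in the same calculation. This gives
$$\rho^2X_\rho\le m\log n+O(\log n)-2\rho^2\sqrt{n\log n}\,\beta_{\min}.$$
The last term is of larger order than $\log n$, which again contradicts (17). □

### A.4. Proof of Theorem 2

We work along a subsequence on which the relevant condition fails.

**Failure of (3).** Here $N\rho_n\le C\log n$. Fix $k_0>6C$ and take a linear model whose nonzero coefficients equal one. Let the error and the $k_0$ relevant covariates be independent random signs. Let the remaining covariates $x'$ be standard normal and independent of them.

For $\beta$ supported in $s_0$, the residual is a multiple of a linear combination $\tilde\varepsilon$ of these $k_0+1$ signs with a unit coefficient vector. Since $Q_\rho$ is scale invariant, we may use $\tilde\varepsilon$ as the residual. Take the multiplier $E_n(\tilde\varepsilon x')$ on the coordinates of $x'$, and zero elsewhere.

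The multiplier is linear in the $k_0+1$ coefficients. Standard Gaussian bounds therefore give, uniformly in $\beta$,
$$\sum_iz_i=P\{1+o_p(1)\},\qquad\sum_iz_i^2=P\{1+o_p(1)\},\qquad\|z\|_\infty\lesssim\kappa\sqrt{\log n}\to0.$$
Thus $Q_\rho(\beta)\ge P\{1-o_p(1)\}$ for all $\rho\in(0,1]$, and Lemma 1 gives $\rho(\beta)\le3\rho_n$. By (2), $W^*(s_0)\ge W^*(\emptyset)-6C\log n$. The empty model beats $s_0$ with probability tending to one.

**Failure of (4).** For some $c>0$, we have $\min(P,N)\ge c\sqrt{n\log n}$ and either $N\ge(1+c)P$ or $N\le(1-c)P$. Take a linear model with $\beta_0=0$ and $Exx^\tau=I$. Let $\varepsilon$ be bounded and independent of $x$, with mean zero and variance one. Then $A=H=I$ and Lemma 3 applies.

The arguments in Steps 1 and 4 place $\rho=\rho(0)$ in $R$. Lemmas 1 and 3(b) give
$$(1-\rho)\big[N-\rho P\{1+o_p(1)\}\big]=1.$$
So $1-\rho=O(1/P)$ in the first alternative, and $\rho=\{1+o_p(1)\}N/P$ in the second.

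Put $\vartheta=\kappa\sqrt{\log n}\to0$, and let $\Delta=\pm re_j$ with $\rho^2nr^2\lesssim\log n$. Then $r\lesssim\kappa^2$. For $|\zeta|\le4r$, the quantities $\|u\|_\infty$, $\|v\|_\infty$, $\|\omega-1\|_\infty$ and $\rho\|d\|_\infty$ are all $O(\vartheta)$. The matrices $E_nxx^\tau$ and $E_n\varepsilon^2xx^\tau$ equal $I+O(\kappa)$.

The Taylor expansion behind (12) is therefore two-sided. The difference between $Q_\rho(0)$ and the objective of $Q_\rho(\Delta)$ at $\ell-\zeta$ is
$$n\{2G^\tau\Delta-2\zeta^\tau\Delta+|\zeta|^2+O(\vartheta r^2)\}.$$
This difference is convex in $\zeta$ and is larger on $|\zeta|=4r$ than at $\zeta=0$. Its global minimum is thus inside the ball, and Lemma 1 gives
$$W^*(0)-W^*(\Delta)\ge\rho^2n\big[2G^\tau\Delta-\{1+O(\vartheta)\}r^2\big].\tag{19}$$

*First alternative.* Take $x\sim N(0,I)$ and let $\varepsilon$ be a random sign. By rotation invariance, $G/|G|$ is uniform on the sphere. By Lemma 3, $n|G|^2=P\{1+O(\kappa+P^{-1/2})\}$. Hence, on a suitable probability space,
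$$n\max_jG_j^2=\{1+O(\kappa+P^{-1/2})\}\max_jT_j^2,$$
with $T_j$ independent standard normal. Use $\Delta=G_je_j$ in (19), at the maximizing $j$.

If $P\le n^{2/3}$, all relative errors are $o(1/\log n)$. Moreover, $\Pr(\max_jT_j^2>\log n+1)$ is bounded away from zero because $P\ge c\sqrt{n\log n}$. If $P>n^{2/3}$, then $\max_jT_j^2>1.3\log n$ with probability tending to one. Either way, a singleton beats $s_0=\emptyset$ with probability bounded away from zero.

*Second alternative.* Let the first covariate be an intercept and the others standard normal. Take a two-point error with third moment $\mu_3=4/c^2$. The first component of (6) reads
$$G_1=E_n\varepsilon+\ell^\tau E_n\{(1-\varepsilon^2)x\}+\ell^\tau E_n\{(\rho\varepsilon^3-\varepsilon)xx^\tau\}\ell+O(\kappa^3).$$
The first term is $o_p(\kappa^2)$, since $P\gg\sqrt n$. Replacing $\ell$ by $\bar g$ costs $O(\kappa^3)$. The second term then has mean $-\mu_3\kappa^2$ and variance $O(P/n^2)$, and the third is $\rho\mu_3\kappa^2+o_p(\kappa^2)$.

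Thus $G_1=-(1-\rho)\mu_3\kappa^2+o_p(\kappa^2)$, and $\rho\sqrt n\,|G_1|\ge3\sqrt{\log n}$ with probability tending to one. Taking $\Delta=-2\rho^{-1}\sqrt{\log n/n}\,e_1$ in (19) gives
$$W^*(\emptyset)-W^*(\{1\})\ge\{8-o_p(1)\}\log n.$$
The intercept-only model beats $s_0$, which completes part (i).

**Part (ii).** Suppose that $P\ge2\pi_0n$ for a constant $\pi_0\in(0,1)$. Let $x\sim N(0,I)$ with probability $\pi_0$ and $x=0$ otherwise. Let $y$ follow a logistic model with $\beta_0=e_1$. This model belongs to $\mathcal M$.

With probability tending to one, there are fewer than $P$ nonzero $x_i$, and they are linearly independent. Logistic residuals never vanish, so the set of attainable vectors $(z_i)$ in (1) does not depend on $\beta$. Hence $W^*$ is constant, and both criteria select the empty model. □
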